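# How Many Measurements Does It Take to Safely Learn a Linear System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Chaudhry, Sindhwani, and Tu showed that a linear system with $n$ states, a polyhedral safety region, and a polyhedral uncertainty set can be recovered from at most $n$ noiseless one-step safe measurements whenever safe recovery is possible. We determine how far this guarantee can be improved when some safe sequence of only $m$ measurements identifies the system. In general it cannot be improved at all: there are instances where two measurements suffice, yet every randomized learner needs $n$ with probability arbitrarily close to one. If the initially safe states span the state space, or if the rows of the matrix range independently over polytopes, the optimal guarantee is exactly $\min\{2m,n\}$. Our randomized algorithm for this bound is not efficient, and unless $\mathsf{W[1]}=\mathsf{FPT}$, no deterministic polynomial-time learner achieves any computable bound that depends on $m$ alone. Finally, for compact safety regions and nonnegative affine measurement costs, we show that the optimal competitive ratio is $n$. The greedy algorithm of Ahmadi et al. attains it up to an arbitrarily small additive term.

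## 1. Introduction and Problem Formulation

Experiments on a physical system are expensive, and when its dynamics are uncertain, each experiment must also be justified as safe by the ones before it. Good prior knowledge can make a handful of well-chosen experiments sufficient. Can a learner who does not know the dynamics find them? We study this question in the framework of Ahmadi et al. (2021).

The state evolves according to
$$x_{t+1}=A_\star x_t ,$$
where $A_\star\in\mathbb R^{n\times n}$ is unknown. An *instance* consists of a polyhedral safety region $S\subseteq\mathbb R^n$ and a polyhedron $U_0$ of matrices that contains $A_\star$. A measurement at $x$ returns $A_\star x$ exactly. For $A\in U_0$ and a subspace $V\subseteq\mathbb R^n$, let
$$U(A,V):=\{B\in U_0\mid Bv=Av\ \ \forall v\in V\},\qquad S(A,V):=\{x\in S\mid Bx\in S\ \ \forall B\in U(A,V)\}.$$
The first set shrinks and the second grows as $V$ grows. After measurements $x_1,\dots,x_k$ with span $V_k$, the remaining uncertainty is $U_k:=U(A_\star,V_k)$, and the one-step safe set is the polyhedron $S_k:=S(A_\star,V_k)$.

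**Definition 1 (Safe Certificate).** A *safe certificate* for $A\in U_0$ is a sequence $z_1,\dots,z_m$ such that:

1. **(Safety)** $z_k\in S(A,\operatorname{span}\{z_1,\dots,z_{k-1}\})$ for every $k$,
2. **(Learning)** $U(A,\operatorname{span}\{z_1,\dots,z_m\})=\{A\}$.

We write $\kappa(A)$ for the least length of a safe certificate, with $\kappa(A)=\infty$ if there is none.

A *learner* is a measurable, possibly randomized rule that knows the instance and chooses each $x_k\in S_{k-1}$ from the earlier observations. Unless we say otherwise, its computation is unrestricted. We write $N$ for the number of measurements it makes until the uncertainty set is a singleton, with $N=\infty$ if this never happens.

Ahmadi et al. give a learner, which we call the *greedy algorithm*, that has $N\le n$ whenever $\kappa(A_\star)<\infty$. Every learner has $N\ge\kappa(A_\star)$. The two bounds agree when $A_\star$ is interior to $U_0$, but they can be far apart when some prior constraints are active (see Section 4.4). How much of the gap can be closed depends on two properties. We call an instance

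- *spanning* if $\operatorname{span}(S_0)=\mathbb R^n$, as happens when $U_0$ is bounded and the origin is interior to $S$;
- *row-wise* if $U_0$ is a product of $n$ polytopes, one for each row, as happens when $U_0$ is given by bounded intervals for the entries.

Our main contribution is the optimal worst-case number of measurements under the promise $\kappa(A_\star)\le m$, for all $1\le m\le n$:

| Instances | Measurements | Results |
|---|---|---|
| arbitrary, with $m\ge2$ | $n$ | Theorem 2 (Theorem 8 if $n=2$) |
| spanning or row-wise, or arbitrary with $m=1$ | $\min\{2m,n\}$ | Theorems 7 and 8 |

Each entry is achieved with probability one. No learner can guarantee a smaller number with any fixed positive probability.

We prove two further lower bounds. Unless $\mathsf{W[1]}=\mathsf{FPT}$, a deterministic polynomial-time learner cannot guarantee any computable function of $m$, even on instances that are both spanning and row-wise (Theorem 9). When measurements have costs, every learner can be made to pay arbitrarily close to $n$ times the cost of the cheapest safe certificate, even if $S$ and $U_0$ are cubes (Theorem 10). Our probabilistic lower bounds are proved uniformly over deterministic learners, so they extend to randomized learners by conditioning on the coins.

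## 2. Related Work

Closest to our work are Ahmadi et al. (2021) and its extended version (Ahmadi et al., 2023). The latter notes that $n$ measurements are necessary when $A_\star$ is interior to $U_0$. In that case no shorter certificate exists, whereas our lower bounds on $N$ hold when a short one does. The extended version also states the goal of minimizing total cost and adopts the greedy rule as an online substitute. The cost bounds in these papers come from an offline algorithm and from a relaxation that knows $A_\star$. They do not determine the best competitive ratio.

Without safety constraints, our problem is one of matrix recovery from matrix-vector products (Halikias and Townsend, 2022). For a linear family of models, random inputs identify the model whenever the same number of chosen inputs do (Otto, 2023; Boullé et al., 2026). We use their determinant argument in Theorem 7. Theorem 8 shows that inequality constraints raise their factor of one to exactly two. Musco and Ramesh (2026) recover matrices with a given sparsity pattern using nearly the fewest products possible for that pattern. Their benchmark depends on the family of matrices, while ours depends on the individual matrix.

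Comparing a query algorithm with the shortest certificate is standard in computing with uncertain data (Kahan, 1991; Erlebach et al., 2008), where a query reveals one input value. We also borrow the tangent cone criterion for uniqueness (see, e.g., Chandrasekaran et al., 2012), the face structure of cyclic polytopes (Gale, 1963), and the use of rotation invariance against adaptive queries (Simchowitz et al., 2018; Sun et al., 2019; Dereziński et al., 2026).

## 3. Safe Learning under General Polyhedral Uncertainty

In this section, we show that a safe certificate of length two may be of no help to a learner.

**Theorem 2.** *Let $n\ge3$, $\delta\in(0,1)$, and $S=[-1,1]^{n-1}\times[0,1]$. There are a polytope $U_0$ and a distribution of $A_\star\in U_0$ such that $\kappa(A_\star)\le2$ always, while every learner has $\Pr(N\ge n)\ge1-\delta$.*

The proof relies on the following standard fact. Throughout, $\|\cdot\|$ is the Euclidean norm.

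**Lemma 3.** *Let $d\ge2$, and let $O$ be a Haar-distributed $d\times d$ orthogonal matrix with last row $v^T$. Let $q_1,\dots,q_d$ be orthonormal, with each $q_k$ a measurable function of $Oq_1,\dots,Oq_{k-1}$. Then $\Pr(|v^Tq_d|\le s)\le s\sqrt d$ for $s\in(0,1)$.*

**Proof.** Given $Oq_1,\dots,Oq_{k-1}$, the matrix $O$ restricts to a uniformly random isometry from $\{q_1,\dots,q_{k-1}\}^\perp$ onto $\{Oq_1,\dots,Oq_{k-1}\}^\perp$. Hence $[Oq_1,\dots,Oq_d]$ is Haar-distributed, and $v^Tq_d$ is a coordinate of a uniform unit vector. For $d=2$, the probability is $\frac2\pi\arcsin s\le s$. For $d\ge3$, such a coordinate has density at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. ∎

Below, to *orthonormalize* a learner's vectors means to apply the Gram–Schmidt procedure, so that the first $k$ vectors lie in $\operatorname{span}\{q_1,\dots,q_k\}$. When a vector is dependent or missing, we choose $q_k$ by a fixed rule.

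**Proof of Theorem 2.** Let $d=n-1$, $s=\delta/\sqrt d$, and $\rho=\sqrt{1-s^2}$. Choose a finite set $\mathcal N$ of unit vectors in $\mathbb R^d$ such that $\max_{p\in\mathcal N}p^Ta\ge\rho\|a\|$ for all $a$. Write states as $(u,z)\in\mathbb R^d\times\mathbb R$. For $(a,t)\in\mathbb R^d\times\mathbb R$, define the matrix $A(a,t)$ by
$$A(a,t)\,(u,z)=\big(a^Tu/d,\ a_2z,\ \dots,\ a_dz,\ tz\big),$$
and set
$$U_0=\{A(a,t)\mid \|a\|_\infty\le1,\ \ |t|\le1,\ \ t\ge p^Ta-\rho\ \ \forall p\in\mathcal N\}.$$
Every matrix in $U_0$ maps the facet $\{z=0\}$ of $S$ into itself. Those with $t\ge0$ map all of $S$ into $S$. Those with $t<0$ map every state with $z>0$ out of $S$. Let $A_\star=A(v,1)$, with $v$ as in Lemma 3.

We claim that $(v,0),(e_1,1)$ is a safe certificate. The first point lies in the invariant facet, and measuring it shows that $a^Tv=1$. This forces $\|a\|\ge1$, and hence $t\ge0$. The second point is then safe, and its image $(a_1/d,a_2,\dots,a_d,t)$ determines the matrix.

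Now fix a deterministic learner. Orthonormalize the $u$-parts of its measurements for as long as they have $z=0$, and complete the result to a basis $q_1,\dots,q_d$. The responses to these measurements can be computed from the vectors $Oq_k$. By Lemma 3, we have $|v^Tq_d|>s$ with probability at least $1-\delta$.

On this event, $b:=v-(v^Tq_d)q_d$ satisfies $\|b\|<\rho$. Thus $B:=A(b,\|b\|-\rho)$ belongs to $U_0$ and has $t<0$. Suppose $k\le d$ and $x_1,\dots,x_{k-1}$ have $z=0$. Their $u$-parts are orthogonal to $q_d$, so $B\in U_{k-1}$, and safety forces $x_k$ to have $z=0$ as well. By induction, the first $n-1$ measurements all have $z=0$. They do not distinguish $A_\star$ from $A(v,1-\rho)\in U_0$, so $N\ge n$. ∎

**Remark 4.** Longer trajectories save at most one experiment in this example. The two points above are safe for every horizon, including an infinite one. A trajectory from $(u,0)$ depends on $a$ only through $a^Tu$ and $a_1$. Repeating the proof with $q_1=e_1$ therefore shows that, at every horizon, $n-1$ trajectories are needed with probability at least $1-\delta$.

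**Remark 5.** The set $\mathcal N$ is exponentially large. Against a deterministic learner, one may instead take $\mathcal N=\{\pm e_1,\dots,\pm e_d\}$ and $\rho=1$. Answer zero to the first $d-1$ measurements, and then choose $v$ orthogonal to their $u$-parts with $\|v\|_\infty=1$. The matrix $A(0,-1)$ plays the role of $B$, and $(e_j,0),(e_1,1)$ is a safe certificate whenever $|v_j|=1$.

## 4. Safe Learning on Spanning and Row-Wise Instances

In the example above, $\operatorname{span}(S_0)$ has codimension one and the prior couples different rows. In this section, we show that excluding either a deficient span or coupled rows changes the answer to $\min\{2m,n\}$.

### 4.1. An Algorithm within a Factor of Two

Our algorithm measures at random until some consistent matrix has a short certificate, and then carries out that certificate. A vector in the span of earlier measurements is never actually measured, since its image is already known.

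> **Algorithm 1: Sample, Then Certify**
>
> **Input:** polyhedra $S$ and $U_0$.
>
> 1. If $U_0$ is a singleton, return its element. If $S_0=\emptyset$, declare safe learning impossible.
> 2. For $k=1,\dots,n$:
>    - Draw $x_k$ from a distribution on $S_{k-1}$ that has a density on the affine hull of $S_{k-1}$. Observe $A_\star x_k$.
>    - If some $B\in U_k$ has a safe certificate $z_1,\dots,z_\ell$ with $\ell\le k$, measure these points in order. If all responses agree with $B$, return $B$. At the first disagreement, switch to the greedy algorithm.
> 3. Declare safe learning impossible.

The test in step 2 is a first-order statement over the reals and is therefore decidable. Let $W_j:=\operatorname{span}(S_{j-1})$, so that $V_j\subseteq W_j\subseteq W_{j+1}$. We first show that one measurement opens up as many new directions as measuring all of $W_j$ would.

**Lemma 6.** *Suppose the instance is spanning or row-wise, and $x_j$ lies in the relative interior of $S_{j-1}$. Then $\operatorname{span}S(B,W_j)=W_{j+1}$ for every $B\in U_j$.*

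**Proof.** For a spanning instance, both sides equal $\mathbb R^n$. Suppose the instance is row-wise. One inclusion follows from $S_j=S(B,V_j)\subseteq S(B,W_j)$. For the other, take $z\in S(B,W_j)$. Since $x_j\in S_j$, it suffices to show that $x_\varepsilon:=(1-\varepsilon)x_j+\varepsilon z$ lies in $S_j$ for small $\varepsilon>0$.

By convexity, $x_\varepsilon\in S$. Fix one of the finitely many inequalities $h^Tx\le b$ that define $S$. Every $A\in U_j$ satisfies $Ax_j=Bx_j$. If $h^TBx_j<b$, boundedness of $U_0$ gives $h^TAx_\varepsilon\le b$ for all $A\in U_j$ once $\varepsilon$ is small.

Suppose instead that $h^TBx_j=b$. For any $A'\in U_j$, the linear function $x\mapsto h^TA'x$ is at most $b$ on $S_{j-1}$ and equals $b$ at a relative interior point. It therefore equals $b$ on all of $S_{j-1}$.

Now fix $A\in U_j$ and an index $i$ with $h_i\ne0$. Replacing row $i$ of $B$ by row $i$ of $A$ gives a matrix $A'\in U_j$, because $U_j$ is a product over rows. Subtracting the identities for $A'$ and $B$ shows that row $i$ of $A$ and row $i$ of $B$ agree on $W_j$. Let $A''$ have the rows of $A$ where $h_i\neq0$ and the rows of $B$ elsewhere. Then $A''\in U(B,W_j)$, so $h^TAz=h^TA''z\le b$. Hence $h^TAx_\varepsilon\le b$. ∎

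**Theorem 7.** *Algorithm 1 makes only safe measurements, and it recovers $A_\star$ whenever $\kappa(A_\star)<\infty$. If in addition the instance is spanning or row-wise, or $\kappa(A_\star)\le1$, then $N\le\min\{2\kappa(A_\star),n\}$ with probability one.*

**Proof.** As long as the responses to $z_1,\dots,z_{j-1}$ agree with $B$, the current uncertainty set is contained in $U(B,\operatorname{span}\{z_1,\dots,z_{j-1}\})$. Hence $z_j$ is safe, and if all responses agree, only $B$ remains. The measured vectors are linearly independent, so there are at most $n$ of them.

Assume $1\le\kappa(A_\star)<\infty$. Deleting dependent vectors from a certificate shows that $\kappa(A_\star)\le n$. Since $A_\star\in U_k$, the test succeeds in some round $k\le\kappa(A_\star)$, and $A_\star$ is recovered either directly or by the greedy algorithm. It remains to show that the selected matrix $B$ is almost surely $A_\star$, for then $N\le k+\ell\le2\kappa(A_\star)$.

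Suppose the instance is spanning or row-wise. Almost surely, every $x_j$ is relatively interior to $S_{j-1}$. Induction with Lemma 6, applied to $A_\star$ and to $B$, then gives two facts:

1. the subspaces $W_1,\dots,W_k$ do not depend on the random draws;
2. the certificate of $B$, padded with zeros to length $k$, lies in $\mathcal W:=W_1\times\dots\times W_k$.

If $\kappa(A_\star)=1$, both facts hold on any instance, since $k=1$ and $W_1=\operatorname{span}(S_0)$.

Let $p(\xi_1,\dots,\xi_k)$ be a fixed polynomial that is homogeneous in each vector $\xi_j$ and is not identically zero on $\mathcal W$. Then
$$p(x_1,\dots,x_k)\ne0\quad\text{almost surely.}\tag{1}$$
Indeed, the affine hull of $S_{j-1}$ is either $W_j$ or a hyperplane of $W_j$ that misses the origin. A nonzero homogeneous polynomial on $W_j$ cannot vanish identically on it. So (1) follows by substituting $x_1,\dots,x_k$ one at a time.

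For each nonempty face $F$ of $U_0$, choose $B_F$ in its relative interior. The convex cone $C_F$ generated by $U_0-B_F$ does not depend on this choice. It contains both the subspace $L_F:=\operatorname{span}(F-F)$ and the matrix $A_\star-B_F$. Therefore
$$M_F:=L_F+\mathbb R\,(A_\star-B_F)\ \subseteq\ C_F\cup(-C_F).\tag{2}$$
Consider the linear map $E\mapsto(E\xi_1,\dots,E\xi_k)$ on the subspace $M_F$. Its minors of order $\dim M_F$ are homogeneous in each $\xi_j$. There are finitely many rounds, faces, and minors, so almost surely (1) holds for every such minor that is not identically zero on $\mathcal W$.

Let $F$ be the face whose relative interior contains $B$. No nonzero $E\in C_F$ annihilates $z_1,\dots,z_\ell$, since otherwise $B+\alpha E$ would be a second matrix consistent with the certificate for small $\alpha>0$. By (2), the map on $M_F$ is injective at the padded certificate. By (1), it is also injective at $(x_1,\dots,x_k)$. But $A_\star-B$ lies in $M_F$ and annihilates $x_1,\dots,x_k$. Hence $B=A_\star$. ∎

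### 4.2. A Matching Lower Bound via Cyclic Polytopes

Algorithm 1 pays once to find the matrix and once more to certify it. One might hope to make the two phases share measurements. The main result of this section is that, in the worst case, not even one measurement can be saved.

**Theorem 8.** *Let $1\le m\le n$, $\delta\in(0,1)$, and $S=[-1,1]^n$. There are a polytope $U_0$, for which the instance is both spanning and row-wise, and a distribution of $A_\star\in U_0$ such that $\kappa(A_\star)\le m$ always, while every learner has $\Pr(N\ge\min\{2m,n\})\ge1-\delta$.*

We place each uncertain row in a random $(m-1)$-dimensional face of a cyclic polytope. Certifying the row with few measurements requires their span to contain a normal of that face. However, the unknown position of the row within the face hides this normal until $m$ measurements have been spent.

**Proof.** Let $d=\min\{2m,n\}$. If $d=1$, take $U_0=[-1,1]$. Otherwise, replace $m$ by $\lceil d/2\rceil$, so that $d\in\{2m-1,2m\}$ and $m\le d-1$. Below, $C$ denotes constants that depend only on $d$.

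*The instance.* Let $\gamma(t)=(t,t^2,\dots,t^d)$, let $K$ be a large multiple of $2m+1$, and set
$$P_K=\operatorname{conv}\{\gamma(t)\mid t\in\{0,\tfrac1K,\dots,1\}\}.$$
In $U_0$, the first $m$ rows range independently over $P_K\times\{0\}^{n-d}$, and the other rows are zero. All sufficiently short vectors are safe. Only the first $d$ coordinates of a measurement matter, so we work in $\mathbb R^d$ and identify a vector $q$ with the polynomial $q(t)=q^T\gamma(t)$.

For $l=1,\dots,m$, let $I_l=[\frac{2l-1}{2m+1},\frac{2l}{2m+1}]$, except that $I_1=\{0\}$ when $d$ is odd. Consider arrays of *nodes* $\theta=(t_{il})_{i,l\le m}$ with $t_{il}\in I_l$. Call a node *free* if its interval is not a single point. Let $\mu$ be the uniform distribution on these arrays, and let $\mu_K$ be the uniform distribution on those whose nodes are multiples of $1/K$. Then $\mu_K\to\mu$ weakly. Draw $\theta\sim\mu_K$, draw weight vectors $\lambda_1,\dots,\lambda_m$ independently and uniformly from the simplex, and let row $i$ of $A_\star$ be
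$$a_i=\sum_{l=1}^m\lambda_{il}\,\gamma(t_{il}).$$

Let $f_i(t)=\prod_l(t-t_{il})^2$, with the first factor replaced by $t$ when $d$ is odd. This monic polynomial of degree $d$ is nonnegative on $[0,1]$ and vanishes exactly at the nodes of row $i$. Define $w_i\in\mathbb R^d$ by $w_i(t)=f_i(t)-f_i(0)$. We will use the following fact:

> $(*)$ Under $\mu$, the vectors $w_i$ are independent, and each almost surely avoids any given proper subspace of $\mathbb R^d$.

To see this, note that a linear functional of $w_i$ is a polynomial in the free nodes. If it vanishes with positive probability, it vanishes for all real values of these nodes. Set them all equal to $s$ and expand $(t-s)^{2m}$ or $t(t-s)^{2m-2}$ in powers of $s$. The functional must then annihilate each of $t,\dots,t^d$, so it is zero.

*Step 1: A short certificate.* Measure small multiples of $w_1,\dots,w_m$. Any candidate for row $i$ has the form $\int\gamma\,d\nu$ for a probability measure $\nu$ on the grid. Consistency with the measurement $w_i$ gives $\int f_i\,d\nu=0$, so $\nu$ is supported on $t_{i1},\dots,t_{im}$. Its weights then satisfy a square linear system whose matrix has the rows $(1,\dots,1)$ and $(w_j(t_{i1}),\dots,w_j(t_{im}))$ for $j\ne i$.

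Polynomials of degree at most $d$ take arbitrary values at $m$ nodes. Hence, conditioning on the nodes of row $i$ and applying $(*)$ to one $w_j$ at a time, this matrix is invertible $\mu$-almost surely. The set of $\theta$ for which it is singular for some $i$ is closed and $\mu$-null, so its $\mu_K$-measure tends to zero. Outside this exceptional set, $\kappa(A_\star)\le m$.

*Step 2: What an early finish requires.* Fix a deterministic learner, and orthonormalize its first $m$ measurements to obtain $q_1,\dots,q_m$. Let $y_k=(q_k^Ta_i)_{i\le m}\in\mathbb R^m$. Each $q_k$ is a measurable function of $y_1,\dots,y_{k-1}$. We extend these functions to all real arguments, keeping the $q_k$ orthonormal. Define
$$g_m:=\big|\det[q_1,\dots,q_m,w_1,\dots,w_{d-m}]\big|.$$
We claim that, almost surely,
$$N<d\quad\Longrightarrow\quad g_m\le C/K.\tag{3}$$

If $N<d$, the vectors $q_1,\dots,q_m$ and all $N$ measurements span a proper subspace $V\subset\mathbb R^d$, and $(a_i+V^\perp)\cap P_K=\{a_i\}$ for each $i$. Since $V^\perp\neq\{0\}$, the flat $a_i+V^\perp$ misses the interior of $P_K$, which is nonempty for $K\ge d$. By separation, some nonzero $v_i\in V$ is minimized over $P_K$ at $a_i$. The nonzero polynomial $\varphi(t)=v_i(t)-v_i^Ta_i$ is then nonnegative on the grid. It vanishes at every node of row $i$, because the weights $\lambda_{il}$ are positive.

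For each free node, $\varphi$ has at least two roots in $[t_{il}-\frac1K,t_{il}+\frac1K]$, counted with multiplicity. Otherwise it would take opposite signs at the two endpoints, which are grid points. For large $K$, these intervals are disjoint and miss $0$. Together with the root at $0$ when $d$ is odd, this accounts for $d$ roots, each within $1/K$ of the corresponding root of $f_i$. After rescaling $v_i$, we therefore have $\|v_i-w_i\|\le C/K$. Since $\det[q_1,\dots,q_m,v_1,\dots,v_{d-m}]=0$, claim (3) follows.

*Step 3: Fixed measurements.* For $k<m$, let $J_i^k$ be the $k\times(m-1)$ matrix with entries $q_r(t_{il})-q_r(t_{i1})$, where $r\le k$ and $2\le l\le m$. Let $g_k$ be the minimum over $i$ of the smallest singular value of $J_i^k$. Thus, for every $k\le m$, the quantity $g_k$ is a continuous function of $\theta$ and of the orthonormal frame $Q=(q_1,\dots,q_k)$.

For fixed $Q$, we have $g_k(\theta,Q)>0$ for $\mu$-almost every $\theta$. For $k=m$, this follows from $(*)$. For $k<m$, no nontrivial combination of $q_1,\dots,q_k$ is a constant polynomial. Given $t_{i1}$, the $m-1\ge k$ columns of $J_i^k$ are therefore independent random vectors that almost surely avoid any given proper subspace, so $J_i^k$ has rank $k$.

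It follows that
$$\alpha_k(\tau):=\limsup_{K\to\infty}\ \sup_Q\ \mu_K\{\theta\mid g_k(\theta,Q)\le\tau\}\ \longrightarrow\ 0\quad\text{as }\tau\to0.\tag{4}$$
If not, there are $\epsilon>0$, $\tau_j\to0$, $K_j\to\infty$, and frames $Q_j\to Q$ with $\mu_{K_j}\{g_k(\cdot,Q_j)\le\tau_j\}\ge\epsilon$. By uniform continuity and weak convergence, the closed set $\{g_k(\cdot,Q)\le s\}$ then has $\mu$-measure at least $\epsilon$ for every $s>0$. Letting $s\to0$ gives a contradiction.

*Step 4: Adaptive measurements.* Let $\beta_k(\tau):=\limsup_K\sup\Pr(g_k\le\tau)$, where the supremum is over deterministic learners. Since $q_1$ is fixed, $\beta_1\le\alpha_1$. We claim that for $k<m$ and $\sigma>0$,
$$\beta_{k+1}(\tau)\le\beta_k(\sigma)+C\sigma^{-mk}\,\alpha_{k+1}(\tau).\tag{5}$$
To prove this, write $y=(y_1,\dots,y_k)$. We first show that for every measurable $Y\subseteq\mathbb R^{mk}$,
$$\Pr(g_k>\sigma,\ y\in Y\mid\theta)\le C\sigma^{-mk}\operatorname{vol}(Y).\tag{6}$$

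The joint density of the weights $\lambda_{il}$ with $l\ge2$ is at most $C$ times the standard Gaussian density. So it suffices to prove (6) when these weights are standard Gaussian and $\lambda_{i1}=1-\sum_{l\ge2}\lambda_{il}$. Coordinate $i$ of $y_r$ is
$$q_r(t_{i1})+\sum_{l\ge2}\lambda_{il}\big(q_r(t_{il})-q_r(t_{i1})\big).$$
Given $\theta$ and $y_1,\dots,y_{r-1}$, the vector $q_r$ is fixed, and the weights are Gaussian conditioned on the earlier linear equations. Hence $y_r$ has independent Gaussian coordinates. The standard deviation of coordinate $i$ is the distance from the last row of $J_i^r$ to the span of its other rows, which is at least $g_r$.

The value $g_r$ is determined by $\theta,y_1,\dots,y_{r-1}$, and $g_1\ge\dots\ge g_k$. On the event $g_k>\sigma$, each of the $k$ conditional densities is therefore at most $\sigma^{-m}$. This proves (6).

Under the original distribution, $y$ lies in the cube $[-\sqrt d,\sqrt d]^{mk}$, and $(q_1,\dots,q_{k+1})=Q(y)$ is a function of $y$ alone. Apply (6) to the set of $y$ in this cube with $g_{k+1}(\theta,Q(y))\le\tau$, and average over $\theta$. Fubini's theorem gives
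$$\Pr(g_k>\sigma,\ g_{k+1}\le\tau)\le C\sigma^{-mk}\int_{[-\sqrt d,\sqrt d]^{mk}}\mu_K\{\theta\mid g_{k+1}(\theta,Q(y))\le\tau\}\,dy,$$
which implies (5).

In (5), let $\tau\to0$ and then $\sigma\to0$. By (4) and induction on $k$, we get $\beta_m(\tau)\to0$ as $\tau\to0$. By (3), $\Pr(N<d)\to0$ as $K\to\infty$, uniformly over learners. This remains true after conditioning on $\theta$ lying outside the exceptional set of Step 1. Taking $K$ large completes the proof. ∎

### 4.3. A Lower Bound for Polynomial-Time Learners

Algorithm 1 searches for short certificates by brute force. To show that this difficulty is inherent, we use a theorem of Karthik C. S., Laekhanukit, and Manurangsi (2019). It states that, unless $\mathsf{W[1]}=\mathsf{FPT}$, there is no computable $F$ and polynomial-time algorithm that finds a dominating set of size at most $F(k)$ in every graph that has one of size $k$.

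**Theorem 9.** *Unless $\mathsf{W[1]}=\mathsf{FPT}$, there is no computable $F$ and deterministic learner, running in time polynomial in the encoding length of $(S,U_0,A_\star)$, that guarantees $N\le F(\kappa(A_\star))$ on all rational row-wise instances with $S=[-1,1]^n$.*

**Proof.** Given a graph on $n\ge3$ vertices, let $T_i$ consist of vertex $i$ and its neighbors. Set $\eta=n^{-n-2}$ and $G_i=\{e_j\pm\eta e_l\mid j\in T_i,\ l\le n\}$. Let row $i$ range over
$$P_i=\{a\in[-1,1]^n\mid g^Ta\le0\ \ \forall g\in G_i\},$$
and let $A_\star=0$. This instance has polynomial size, and every $e_j$ is safe. If $a\in P_i$ and $a_j=0$ for some $j\in T_i$, then $a=0$. Hence a dominating set of size $k$ gives $\kappa(0)\le k$.

Conversely, suppose $U(0,V)=\{0\}$. Then $V$ meets $\operatorname{conv}(G_i)$ for every $i$, since otherwise strict separation would give a nonzero point of $P_i\cap V^\perp$. By linear programming, we can thus find $v_i=p_i+\eta r_i\in V$, where $p_i$ is a probability vector supported on $T_i$ and $\|r_i\|_1\le1$.

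Build a dominating set as follows. While some vertex $i$ is undominated, add an index $j$ at which $p_i$ is largest. Let $(i_1,j_1),\dots,(i_s,j_s)$ be the pairs chosen. The matrix with entries $(p_{i_a})_{j_b}$ is upper triangular with diagonal entries at least $1/n$, so its determinant is at least $n^{-n}$. By multilinearity and Hadamard's inequality, replacing each $p_{i_a}$ by $v_{i_a}$ changes the determinant by at most $(1+\eta)^n-1\le2n\eta<n^{-n}$. The vectors $v_{i_a}$ are therefore linearly independent, and $s\le\dim V$.

We may assume that $F$ is nondecreasing. Running the learner with all responses equal to zero then yields a dominating set of size at most $F(k)$ in polynomial time. ∎

### 4.4. Example

Let $S=[-1,1]^n$ and $U_0=[-1,1]^{n\times n}$, and suppose $A_\star$ has entries $\pm1$. A subspace $V$ determines a row $a$ of $A_\star$ exactly when no nonzero $e\in V^\perp$ has $a_je_j\le0$ for all $j$. By Gordan's theorem, this holds exactly when $V$ contains a vector with the strict sign pattern $a$. Since all short vectors are safe, $\kappa(A_\star)$ is the *sign rank* of $A_\star$, i.e., the least rank of a real matrix with the same signs.

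For instance, the invertible matrix with entries $\operatorname{sign}(i-j+\frac12)$ has sign rank at most two. Algorithm 1 almost surely learns it with at most four measurements, whatever the value of $n$. The greedy algorithm can take $n$ measurements here: with cost vector $-e_1$ and the coordinate basis, it reveals one column at a time.

## 5. The Cost of Safe Learning

We now charge $c(x)$ for a measurement at $x$, where $c$ is affine and nonnegative on $S$. Let $\mathrm{OPT}(A)$ be the infimum of the total cost over safe certificates for $A$.

Suppose that $S$ is compact and $1\le\kappa(A_\star)<\infty$. Every certificate starts in $S_0$, so $\mathrm{OPT}(A_\star)\ge\min_{S_0}c$. Each measurement of the greedy algorithm is a cheapest point of some $S_k\supseteq S_0$, possibly moved a fraction $\varepsilon$ of the way toward another safe point. Its total cost is therefore at most
$$n\cdot\mathrm{OPT}(A_\star)+n\varepsilon\max_Sc.\tag{7}$$
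This bound is implicit in Ahmadi et al. (2021, Section 3.3), and it gives no credit for information gathered along the way. Nevertheless, no learner can improve the factor $n$.

**Theorem 10.** *Let $n\ge2$, $\delta\in(0,1)$, and $M=6n^3/\delta^2$. Take $S=[-1,1]^n$, $U_0=[-M,M]^{n\times n}$, and $c(x)=1-e_1^Tx$. There is a distribution of $A_\star\in U_0$ such that $\mathrm{OPT}(A_\star)\le1$ always, while every learner, with probability at least $1-\delta$, either has $N=\infty$ or pays at least $n-\delta$.*

**Proof.** Let $O$ and $v$ be as in Lemma 3 with $d=n$, conditioned on the event $|v_1|=\|v\|_\infty$, which has probability $1/n$. Set
$$A_\star=\tfrac M2\operatorname{diag}(1,\dots,1,0)\,O.$$
The point $z=v/v_1$ lies in $S$ and satisfies $A_\star z=0$ and $c(z)=0$. The measurement $z/(nM)$ is safe, costs less than one, and reveals that $A_\star z=0$. After it, the points $(1-\varepsilon)z+\varepsilon e_j/M$ for $j=2,\dots,n$ are safe, cost $\varepsilon$ each, and complete a basis. Hence $\mathrm{OPT}(A_\star)\le1$.

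Fix a deterministic learner. Since $A_\star$ is interior to $U_0$, learning it requires $n$ linearly independent measurements. Dependent measurements carry no information and have nonnegative cost, so we discard them. Orthonormalize the rest to obtain $q_1,\dots,q_n$, and let $s=\delta n^{-3/2}$. By Lemma 3, after accounting for the conditioning,
$$\Pr(|v^Tq_n|\le s)\le n\cdot s\sqrt n=\delta.$$

Suppose that $|v^Tq_n|>s$, and let $x$ be any of the $n$ measurements. When $x$ is chosen, all earlier measurements are orthogonal to $q_n$, so both matrices $A_\star\pm\frac M2e_1q_n^T$ are still possible. Safety under both gives $|q_n^Tx|\le2/M$.

Write $x=\alpha v+r$ with $r\perp v$. Since $\frac M2\|r\|=\|A_\star x\|\le\sqrt n$, we have $\|r\|\le2\sqrt n/M$. It follows that $|\alpha|s\le|q_n^Tx|+\|r\|\le4\sqrt n/M$, and so
$$\|x\|\le\frac{6\sqrt n}{Ms}=\frac\delta n.$$
Each of the $n$ measurements therefore costs at least $1-\delta/n$. ∎

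## References

- A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu. Safely learning dynamical systems from short trajectories. *L4DC*, 2021. arXiv:2011.12257.
- A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu. Safely learning dynamical systems. arXiv:2305.12284, 2023.
- N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.
- V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.
- M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- T. Erlebach, M. Hoffmann, D. Krizanc, M. Mihalák, and R. Raman. Computing minimum spanning trees with uncertainty. *STACS*, 2008.
- D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, vol. 7, 1963.
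- D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. arXiv:2212.09841, 2022.
- S. Kahan. A model for data in motion. *STOC*, 1991.
- Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 2019. arXiv:1711.11029.
- C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.
- S. E. Otto. A note on recovering matrices in linear families from generic matrix-vector products. Preprint, 2023.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019. arXiv:1906.05736.
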